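# A Conditional Polynomial Lower Bound for Approximating Wireless Capacity with Narrow Transmit Beams

Claude

*Autonomous unpublished manuscript*

*Abstract*—How much of the algorithmic theory of the geometric SINR model survives when antennas are not isotropic? Goussevskaia, Halldórsson and Wattenhofer showed that a variation of the gains by a factor θ costs at most a polynomial in θ. We show that a polynomial loss is necessary, even if the only variation is a single main lobe. Suppose that all senders carry the same antenna, aimed at their own receivers, that receivers are isotropic, and that the beamwidth and the main-to-side-lobe ratio θ are part of the input. Unless NP has randomized quasi-polynomial algorithms, neither the largest feasible set nor the shortest schedule of $n$ links in the plane can be approximated within $n^c$, for an absolute constant $c>0$. This holds with or without power control, for links of nearly equal length, $\theta=O(n)$ and inverse-polynomial beamwidth.

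## I. Introduction

A wireless network has to decide which of its links transmit together. Two optimization problems express this task: finding as many links as possible that can share a time slot, and serving all links in as few slots as possible. Their difficulty depends on how signals propagate.

Goussevskaia, Halldórsson and Wattenhofer [1] describe two extremes. If received power is a fixed power of Euclidean distance, the first problem has a constant approximation and the second a logarithmic one. If the gains form an arbitrary matrix, both are as hard as the corresponding problems on general graphs. Between the extremes lies their robustness theorem: gains within a factor $\theta$ of the geometric ones cost a factor $O(\theta^2)$. One of their motivating examples is an antenna that favors certain directions.

Directional antennas, however, are built to make $\theta$ large, and there is reason to hope for a much smaller loss. A large ratio between transmission powers costs only its logarithm [1]. Moreover, an antenna adds no freedom to the individual link. If all senders use the same antenna and aim at their receivers, the node positions still determine every gain.

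We show that this hope fails, under a standard complexity assumption. One narrow main lobe makes both problems hard to approximate within a polynomial factor.

## II. Related and Current Results

With isotropic antennas, both problems are NP-hard in the plane [2]. Constant approximations for a single slot are known for uniform power [1], for other oblivious powers [3] and for power control [4]. Halldórsson and Tonoyan [5] remarked in 2015 that not even APX-hardness was known in geometric settings. The strong lower bounds of [1] and of Bodlaender and Halldórsson [6] choose the gains pair by pair. The quadratic loss in the robustness theorem was made linear by Bang-Jensen and Halldórsson [7].

Directional antennas have been studied extensively through scaling laws, e.g., [8], [9]. We know of no published polynomial lower bound for our two problems with gains given by planar positions and a single-lobe pattern.

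Narrow beams lead to point-line pairs in which no line passes near the point of another pair. The extremal version of this question is the minimal distance problem, with upper bounds by Cohen, Pohoata and Zakharov [10] and constructions in [11], [12]. Our separate treatment of high and low frequencies follows the method of [10], which goes back to Roth. For the different problem of covering points by lines, all constant approximation factors were recently ruled out [13].

### A. Our Results

Assume that NP has no randomized algorithms with running time $2^{(\log n)^{O(1)}}$. Consider identical directional senders and isotropic receivers, with the beamwidth $\varphi$ and gain ratio $\theta$ given in the input.

- Both problems are hard to approximate within $n^c$, with or without power control (Theorem 6.2). The antenna need not have a sharp edge.
- No ratio of the form $(\theta/\varphi)^{c'}\operatorname{polylog} n$ is achievable, for some $c'>0$ (Corollary 6.3). The dependence on $\theta$ in the robustness theorem can thus be improved only in its exponent.

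The obstacle is that a link is described by $O(\log n)$ bits. The usual source of hard instances with such short descriptions is a constant-query PCP, and a polynomial gap for these is the subject of the sliding scale conjecture (see [14]). We do not assume that conjecture. Section IV instead expresses a graph with a polynomial gap by equations over a cyclotomic field, and converts them into a single inner product. Section V realizes inner products by beams with only polynomial overhead. Section VI thins out the beams and places the links.

## III. Notation and Model

A link $\ell_v$ has a sender $s_v$ and a receiver $r_v$ in the plane. Let $\psi_{wv}$ be the angle at $s_w$ between $r_w$ and $r_v$. The power that $r_v$ receives from $s_w$ is

$$P_{wv}=P_w\,g(\psi_{wv})/d(s_w,r_v)^\alpha ,$$

where $g$ is the antenna pattern. A set $S$ is *feasible* if every $\ell_v\in S$ satisfies

$$P_{vv}\ \ge\ \beta\Big(N+\sum_{\ell_w\in S\setminus\{\ell_v\}}P_{wv}\Big).$$

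The constants $\alpha,\beta>0$ and $N\ge0$ are fixed. Under uniform power, $P_w=P$ for a fixed positive $P\ge2\beta N$. Under power control, the powers may be chosen freely. *Single-Shot Scheduling* asks for a largest feasible set, and *Scheduling* for a partition into fewest feasible sets.

*Definition 3.1:* For $\theta\ge2$, a *$(\varphi,\theta)$-pattern* is a function $g:[0,\pi]\to[1/\theta,1]$ with $g(0)=1$, $g(\psi)\ge1/2$ for $\psi\le\varphi$, and $g(\psi)=1/\theta$ for $\psi>\varphi\log_2\theta$.

Examples are the sector pattern, which equals 1 up to $\varphi$ and $1/\theta$ beyond, and the Gaussian lobe $\max\{2^{-(\psi/\varphi)^2},1/\theta\}$. We fix any family with one pattern for each pair $(\varphi,\theta)$.

*Observation 3.2:* For $\alpha>2$ and uniform power, the two problems can be approximated within $O(\theta)$ and $O(\theta\log n)$, respectively.

Indeed, a set that is feasible with isotropic antennas remains feasible under $g$. Conversely, removing the antennas multiplies interference by at most $\theta$, so a feasible set splits into $O(\theta)$ isotropically feasible sets [7]. The algorithms of [1] then apply.

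We write $\iota(G)$ for the independence number of $G$. Independence and coloring in a digraph ignore directions and loops. A digraph with all in-degrees at most $j$, or all out-degrees at most $j$, is $(2j+1)$-colorable.

*Definition 3.3:* A digraph is *$(\delta,E)$-dense* if every set containing at least a $\delta$ fraction of its vertices spans at least $E$ arcs, counting loops.

All instances below are assumed to be sufficiently large.

## IV. A Hard Family of Inner Products

### A. A graph with short labels

We use PCPs of proximity with efficient verifiers.

*Theorem 4.1 ([15], [16]):* For every language in NP and every constant $\varepsilon>0$, there is a nonadaptive verifier with the following properties. It is given the length $K$ of a binary word, and oracle access to the word and to a binary proof. It uses $O(\log K)$ random bits, $O(1)$ queries and $(\log K)^{O(1)}$ time. A word in the language has a proof that is always accepted. If the word has relative distance at least $\varepsilon$ from every length-$K$ word in the language, every proof is accepted with probability at most $1/2$.

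The next lemma combines standard ideas: the consistency graph of [17], expander walks as in [18], and the covering of a graph by symmetric solutions as in [19].

*Lemma 4.2:* From a 3SAT formula $\Phi$ one can compute in polynomial time numbers $K=|\Phi|^{\Theta(1)}$, $\chi_0=K^{O(1)}$ and $\kappa=K^{-\Theta(1)}$, and a graph $G_0$ on a set $V_0$ of $O(\log K)$-bit labels, such that:

1) A circuit of size $(\log K)^{O(1)}$, also computed, decides adjacency from the two labels.
2) If $\Phi$ is satisfiable, $G_0$ is $\chi_0$-colorable.
3) Otherwise, $\iota(G_0)\le\kappa|V_0|/\chi_0$.

*Proof:* Encode formulas with a polynomial-time code of constant relative distance. Apply Theorem 4.1 to the encodings of satisfiable formulas, and substitute the encoding of $\Phi$ for the word. Each random string now gives a predicate on $O(1)$ proof positions. The positions are computable in polylogarithmic time without knowing $\Phi$. The truth table has $O(1)$ bits, and we call it the *tag*.

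Replace each predicate by its constant-size gadget from the usual reduction to 3-coloring. The gadgets share the palette triangle and the vertices of the proof positions. Each has its own copy of every edge it uses, and we repeat edges so that all gadgets have equally many. A properly colored gadget represents an accepting view.

The resulting multigraph is 3-colorable if $\Phi$ is satisfiable. Otherwise, every 3-coloring fails on half of the gadgets, and thus on a constant fraction $2\lambda$ of the edges. The endpoints of an edge are computable in polylogarithmic time from its index and its tag.

Take a strongly explicit constant-degree expander on the edge indices, padded by repetition if necessary, whose nontrivial eigenvalues are at most $\lambda$ in absolute value. Let $k=\lceil\log K\rceil$. A vertex of $G_0$ consists of a walk through $k$ edge indices, their tags, and a proper coloring of the two endpoints of each of these edges, chosen separately for each step. This takes $O(\log K)$ bits. Two vertices are adjacent if, at some step, their edges have a common endpoint that they color differently. This gives 1).

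Given a proper 3-coloring, choose a permutation of the colors for each step. The vertices that agree with these $k$ colorings form an independent set. The $\chi_0=6^k$ such sets cover $V_0$, which gives 2).

An independent set defines one partial coloring for each step and contains at most one vertex per walk. Extend these colorings arbitrarily. At each step, the walks used must lie among the properly colored edges, which have density at most $1-2\lambda$ if $\Phi$ is unsatisfiable. The transition operator restricted to two such sets has norm at most $1-\lambda$. Hence at most a fraction $\kappa=(1-\lambda)^{k-1}$ of the $|V_0|/\chi_0$ walks are used. ∎

### B. Adjacency as a system of equations

Choose an odd prime $q_0=\Theta(\log K/\log\log K)$ so that each label can be written as $q_0-1$ *positive* digits of size $O(\log K)$. To do so, cut the label into groups of bits and add 1 to each group.

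Introduce a variable $w_1=1$ and a variable for each wire of the adjacency circuit. The equations $w_a^2=w_aw_1$ force Boolean values. The gates and the acceptance condition are homogeneous quadratic equations as well. We obtain equations

$$\sum_{a,b}C_{fab}\,w_aw_b=0\qquad(1\le f\le s) \tag{1}$$

in $s=(\log K)^{O(1)}$ variables, and two integer matrices $U,U'$ such that $Uw$ and $U'w$ are the digit strings of the two inputs. We may assume $s>q_0$.

Choose distinct primes $q_1,q_2,q_3\in(s,8s]$. Let $J=\prod_{i=1}^3\{1,\dots,(q_i-1)/2\}$ and $t=|J|$. Let $G$ be the graph on $V=V_0^J$ in which $u$ and $v$ are adjacent if $u_j$ and $v_j$ are adjacent for some $j$. Put

$$\chi=\chi_0^t,\qquad \delta=2\kappa^t/\chi,\qquad m_0=\prod_{i=0}^3(q_i-1).$$

If $\Phi$ is satisfiable, $G$ is $\chi$-colorable. Otherwise $\iota(G)+1\le\delta|V|$, since each projection of an independent set is independent. As $t\log K=\Theta(m_0\log m_0)$, we have

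$$|V|\le m_0^{O(m_0)},\qquad \delta=m_0^{-\Theta(m_0)},\qquad \delta\chi\le m_0^{-\Omega(m_0)}. \tag{2}$$

Let $\zeta_i$ be a primitive $q_i$-th root of unity, $L=\mathbb Q(\zeta_0,\dots,\zeta_3)$ and $\mathcal O=\mathbb Z[\zeta_0,\dots,\zeta_3]$. The $m_0$ products $\prod_i\zeta_i^{a_i}$ with $1\le a_i<q_i$ form a basis of both. Call an element of $\mathcal O$ *small* if its coordinates are $m_0^{O(1)}$ in absolute value. Automorphisms permute the basis, and a product of two basis elements has coordinates in $\{0,\pm1\}$. Hence a constant number of sums, products, automorphisms and traces preserves smallness.

Let $\tau_i$ generate the automorphisms that move only $\zeta_i$, and let $\mathrm{Tr}_i=\sum_{a=0}^{q_i-2}\tau_i^a$. Let $\pi$ be the automorphism that squares every $\zeta_i$. The elements $d_{i,b}=\zeta_i^{-b}-1$ extract coordinates: for $1\le a,b<q_i$, the trace $\mathrm{Tr}_i(\zeta_i^ad_{i,b})$ is $q_i$ if $a=b$ and $0$ otherwise.

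Identify a label with the element of $\mathbb Z[\zeta_0]$ whose coefficients at $\zeta_0,\dots,\zeta_0^{q_0-1}$ are its digits. For $u\in V$, extend $j\mapsto u_j$ to $\mathbb Z_{q_1}\times\mathbb Z_{q_2}\times\mathbb Z_{q_3}$ so that it is odd in each coordinate. Write $\zeta^j=\zeta_1^{j_1}\zeta_2^{j_2}\zeta_3^{j_3}$ and $\hat u=\sum_ju_j\zeta^j$. The extension sums to zero along every axis-parallel line, so

$$\mathrm{Tr}_1\mathrm{Tr}_2\mathrm{Tr}_3(\zeta^{-j}\hat u)=q_1q_2q_3\,u_j . \tag{3}$$

*Lemma 4.3:* There is a system of $O(1)$ equations of degree at most two in $O(1)$ unknowns and their images under $\pi,\tau_0,\dots,\tau_3$, whose coefficients are $\hat u$, $\hat v$ and fixed small elements, with the following property. If $u,v$ are adjacent in $G$, it has a small solution. Otherwise it has no solution in $L$.

*Proof:* We first allow traces, and use unknowns $\eta,w,w'$:

$$\begin{aligned}
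&\tau_0\eta=\eta,\qquad \pi\eta=\eta^2,\\
&\tau_0w=\tau_2w=\tau_3w=w,\qquad \mathrm{Tr}_1(w\,d_{1,1})=q_1,\\
&q_1w'=\mathrm{Tr}_1\Big(w\sum_{a\le s}d_{1,a}\zeta_2^a\Big),\\
&\mathrm{Tr}_1\mathrm{Tr}_2\Big(ww'\sum_{f,a,b}C_{fab}\,d_{1,a}d_{2,b}\zeta_3^f\Big)=0,\\
&\mathrm{Tr}_1\mathrm{Tr}_2\mathrm{Tr}_3(\eta\hat u)=q_2q_3\,\mathrm{Tr}_1\Big(w\sum_{f,a}U_{fa}\,d_{1,a}\zeta_0^f\Big).
\end{aligned}$$

We also include the last equation with $\hat v,U'$ in place of $\hat u,U$.

Since $\pi$ has finite order, the first line says that $\eta$ is zero or a root of unity of odd order in $\mathbb Q(\zeta_1,\zeta_2,\zeta_3)$. That is, $\eta=0$ or $\eta=\zeta^{-j}$ for some $j$. The second line says that $w=\sum_aw_a\zeta_1^a$ with rational $w_a$ and $w_1=1$. The third says that $w'=\sum_{a\le s}w_a\zeta_2^a$, and the fourth is then equivalent to (1).

Thus $Uw$ and $U'w$ are strings of positive digits accepted by the circuit. This excludes $\eta=0$. By (3), the last two equations say that $u_j=Uw$ and $v_j=U'w$. Positivity shows that these are the labels of $u$ and $v$ at one index of $J$, so $u,v$ are adjacent. Conversely, an index at which they are adjacent and the corresponding wire values give a small solution.

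It remains to eliminate the traces, for which we use the additive form of Hilbert's Theorem 90. We have $y=\mathrm{Tr}_i\,x$ if and only if $\tau_iy=y$ and $(q_i-1)x-y=z-\tau_iz$ for some $z$. For sufficiency, apply $\mathrm{Tr}_i$. For necessity, take $z=\sum_{a=0}^{q_i-2}(q_i-2-a)\tau_i^ax$, which is small when $x$ is. ∎

### C. Removing the unknowns

A solution depends on both $u$ and $v$, so neither vertex can carry it. We therefore attach a point to each vertex and read the solution from the direction between the two points.

*Theorem 4.4:* From $\Phi$ one can compute $m=(\log|\Phi|)^{\Theta(1)}$ and, in time $m^{O(m)}$, the following objects: a set $I$, integers $\chi$ and $1\le D\le|I|$, a number $\delta=m^{-\Theta(m)}$ with $\delta\chi\le m^{-\Omega(m)}$, and vectors $\mu_i,\nu_i\in\mathbb Z^m$ for $i\in I$, with entries of absolute value $m^{O(1)}$. Write $i\to j$ if $\langle\mu_i,\nu_j\rangle=0$. Then:

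1) $i\to i$ for all $i$.
2) If $\Phi$ is satisfiable, $I$ can be split into $\chi$ parts so that each index has at most $D$ out-neighbors in its own part.
3) Otherwise, $(I,\to)$ is $(\delta,\ \delta^{-125}D|I|)$-dense.

*Proof:* Add to the system of Lemma 4.3 three *dummy* unknowns that occur in no equation, and call the unknowns $x_1,\dots,x_{c-1}$. Substitute $x_a=z_a/z_0$. Multiply each equation by the square of the product of $z_0$ and its five automorphic images. Finally, add an unknown $z_c$ and the equation

$$z_c\bar z_0=\sum_{a=1}^{c-1}z_a\bar z_a . \tag{4}$$

Call this homogeneous system $\Sigma(u,v)$. If $x$ solves the original system and $x_c=\sum_{a=1}^{c-1}x_a\bar x_a$, then the entire group $\mathcal O\cdot(1,x_1,\dots,x_c)$ solves $\Sigma(u,v)$. If $u,v$ are not adjacent, every solution has $z_0=0$, and then $z_1=\dots=z_{c-1}=0$ by (4).

Choose $H_0=m_0^{O(1)}$ with $H_0^{m_0}\ge2\cdot3^{(c+1)m_0}|V|^2$. We give the dummies coordinates in $\{0,\dots,H_1-1\}$, where $H_1$ is chosen below. If $R\in\mathcal O$ has coordinates in $\{0,\dots,H_0-1\}$, and $x$ is a small solution extended by such dummies and by $x_c$, then the coordinates of $R\cdot(1,x)$ are bounded by some $H=H_1^2m_0^{O(1)}$. The last exponent does not depend on $H_1$.

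Let $\Omega\subset\mathcal O^{c+1}$ consist of the tuples with all coordinates in $\{0,\dots,H-1\}$, and let $I=V\times\Omega$. Put an arc from $(u,\omega)$ to $(v,\omega')$ if $\omega'-\omega$ solves $\Sigma(u,v)$. Zero is a solution, so 1) holds. An arc between nonadjacent $u,v$ can change only the last entry of $\omega$. A coloring of $G$ therefore gives 2) with $D=|V|H^{m_0}$.

For 3), let $S\subseteq I$ have at least $\delta|I|\ge(\iota(G)+1)|\Omega|$ elements. Fix values of the dummies. For each ordered adjacent pair $u,v$, fix a solution $x$ as above with these values, and let $Z_{uv}=\mathcal O\cdot(1,x)$. A coset of $Z_{uv}$ that meets $\Omega$ has at least $H_0^{m_0}$ points with coordinates in $\{-H,\dots,2H-1\}$. So at most $|\Omega|/(2|V|^2)$ cosets meet $\Omega$.

Call $(v,\omega)\in S$ *isolated* if, for some neighbor $u$, it is the only element of $S$ in $\{v\}\times(\omega+Z_{uv})$. At most $|\Omega|/2$ elements are isolated. Hence at least $|\Omega|/(2|V|)$ points $\omega$ carry more than $\iota(G)$ non-isolated elements. At such a point, two of them, $(u,\omega)$ and $(v,\omega)$, have $u,v$ adjacent. There is then an arc from $(u,\omega)$ to some $(v,\omega')\in S$ with $0\ne\omega'-\omega\in Z_{uv}$.

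This arc determines $\omega$. It also determines the dummy values, as ratios of entries of $\omega'-\omega$. Summing over these values, $S$ spans at least $H_1^{3m_0}|\Omega|/(2|V|)$ arcs. The required number is $\delta^{-125}|V|^2H^{m_0}|\Omega|$. Since $H$ is only quadratic in $H_1$, (2) shows that some $H_1=m_0^{O(1)}$ suffices.

Finally, move all terms of each equation to one side, and let $\mathcal E$ be the sum of the squared moduli of the resulting expressions. The trace of $\mathcal E$ over $\mathbb Q$ is a sum of squared moduli of conjugates, so it vanishes exactly when all equations hold. Expanding gives $\mathcal E=\sum_lf_l(u,\omega)\,g_l(v,\omega')$, with $O(1)$ terms and small factors. The trace of $f_lg_l$ is the inner product of the coordinates of $g_l$ with the traces of $f_l$ times the basis elements. Concatenation gives the vectors, with $m=\Theta(m_0)$. ∎

## V. From Inner Products to Beams

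In this section we fix a constant $\varepsilon\in(0,1)$ and the objects $m,I,\delta,\mu_i,\nu_i$ of Theorem 4.4. Other letters from Section IV are reused. We write $e(x)=e^{2\pi ix}$, and $\|x\|$ for the distance from a real number $x$ to the nearest integer.

A *beam* will be a triple $(a,x,y)$, standing for the point $(x,y)$ and the line of slope $a$ through it. We write $\mu_i$ into the digits of $a$ and $\nu_i$ into those of $x$, so that the inner product appears in the fractional part of a product. The other digits range freely. Their purpose is to ensure that the integer parts agree often enough.

### A. The construction

Let $T=m^{O(1)}$ be an integer that is at least $m^2$ and bounds all entries of the vectors. Let $Q=T^4$. Choose an integer $h=\Theta(m)$ with $h\ge m$ and

$$T^{-h/40}|I|^2\le\delta^{180}. \tag{5}$$

Then choose an integer $r=\Theta(m)$ with $r\ge100h$, so large that $d_0=(2/\delta)^{4/r}$ satisfies

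$$d_0^2\le T,\qquad d_0^{30h}\le\delta^{-\varepsilon/2}. \tag{6}$$

Let $k=m+r+2h$ and $s_0=12(k+h)$. For $1\le l\le k$, let $p_l=24h+12l+3\epsilon_l$, where $\epsilon_l\in\{0,1\}$. The positions $p_l+1,p_l+2,p_l+3$ are *blocked*. The other integers in $[0,p_k]$ are *open*.

*Lemma 5.1:* The $\epsilon_l$ can be chosen, in time $2^{O(m)}$, so that for every integer $s\in[0,s_0]$ there are at least $h/4$ indices $l>k-h$ for which $p_l-s$ is open.

*Proof:* Choose them at random in increasing order. For $l>k-h$ we have $p_l-s\ge0$, and only earlier indices can block this position. Its two possible values differ by 3, so they cannot both be blocked. Each $l$ therefore succeeds with conditional probability at least $1/2$. By Azuma's inequality, a given $s$ fails with probability at most $\exp(-h/8)$. There are $O(m)$ values of $s$, so a good choice exists, and exhaustive search finds it. ∎

A beam with index $i\in I$ has

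$$a=\sum_{l=1}^kA_lQ^{p_l},\qquad x=\sum_{q=0}^{p_k}X_qQ^{-q},\qquad y\in\{0,\dots,Y-1\},$$

where $Y=Q^{p_k+2}$. For $l\le m$, the digits $A_l$ and $X_{p_l+1}$ are the $l$-th entries of $\mu_i$ and $\nu_i$. The other blocked positions hold zero and are not counted as digits. The digits $A_l$ with $l>m$ and $X_q$ with $q$ open are *free*, and range over $\{0,\dots,Q-1\}$.

Let $\Delta$ be the number of choices for the free digits. Each index has $\Lambda=\Delta Y$ beams, and the set $F$ of all beams has size $|I|\Lambda=m^{O(m)}$. For beams $f,f'$ with indices $i,j$, define the integers

$$B(A,X)=\sum_{l}\sum_{q\le p_l}A_lX_qQ^{p_l-q},\qquad z(f,f')=y'-y-B(A,X'-X).$$

We say that $f$ *hits* $f'$ if $i\to j$ and $z(f,f')=0$. Given $f$, $j$ and a value of $z$, there are at most $\Delta$ choices for $f'$.

*Lemma 5.2:* The offset $|y'-y-a(x'-x)|$ is at most $2k/Q^2$ if $f$ hits $f'$, and at least $1/(2Q)$ otherwise.

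*Proof:* Expand $a(x'-x)$. The terms with $q\le p_l$ give $B(A,X'-X)$. Those with $p_l<q\le p_l+3$ give $\langle\mu_i,\nu_j-\nu_i\rangle/Q=\langle\mu_i,\nu_j\rangle/Q$. The rest total at most $2k/Q^2$ in absolute value. The claim follows because $\langle\mu_i,\nu_j\rangle$ is an integer of absolute value at most $mT^2\le Q/2$. ∎

### B. Counting hits

Fix indices $i,j$. Consider the $\Delta\times\Delta$ matrix with entries $e(-\xi B(A,X'))$, whose rows and columns correspond to the free digits of $f$ and $f'$. Denote its operator norm by $\eta(\xi)\Delta$, so that $\eta(\xi)\le1$. Let $\Xi$ be the set of fractions modulo 1 with denominator at most $T$. Note that $|\Xi|\le T^2$.

*Lemma 5.3:* If $\xi$ is farther than $Q^{-s_0-1}$ from $\Xi$, then $\eta(\xi)\le T^{-h/32}$.

*Proof:* Bound the fourth power of the norm by the sum of the fourth powers of all singular values. With $A,A^*$ independent and uniform for index $i$, this gives

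$$\eta(\xi)^4\le\mathbb E\prod_{q\text{ open}}\min\Big\{1,\frac1{2Q\|\gamma_q\|}\Big\},\qquad \gamma_q=\xi\sum_{l:\,p_l\ge q}(A_l-A^*_l)Q^{p_l-q}.$$

By Dirichlet's theorem, $\|b\xi\|\le1/T$ for some integer $1\le b\le T$. By assumption, $\|b\xi\|>Q^{-s_0-1}$. So for some integer $s\in[0,s_0]$, the number $\kappa=\|b\xi\|Q^s$ lies in $(T^{-5},T^{-1}]$.

Let $l$ be one of the indices that Lemma 5.1 provides for $s$, and let $q=p_l-s$. Consecutive positions $p_{l'}$ are at least 9 apart. Modulo 1, the number $b\gamma_q$ is therefore within $T^{-2}$ of $c_l\pm\kappa A_l$, where $c_l$ depends only on $A^*$ and on the digits $A_{l'}$ with $l'>l$. Conditioned on these, the probability that $\|c_l\pm\kappa A_l\|\le2T^{-2}$ is at most

$$\frac{(\kappa Q+2)(4T^{-2}/\kappa+1)}{Q}\le\frac{15}T .$$

Set $Z_l=1$ if this event occurs, and $Z_l=1/T$ otherwise. In the latter case $\|\gamma_q\|\ge T^{-3}$, so the factor for $q$ is always at most $Z_l$. Revealing the digits in decreasing order of $l$ gives $\eta(\xi)^4\le\mathbb E\prod_lZ_l\le(16/T)^{h/4}\le T^{-h/8}$. ∎

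The *top* digits are the $A_l$ with $l>k-2h$ and the $X_q$ with $q\le24h$. Let $\bar a$ and $\bar x$ be their contributions to $a$ and $x$. Put

$$\sigma=Q^{s_0-h},\qquad \bar z(f,f')=y'-y-\bar a(\bar x'-\bar x).$$

We have $|a-\bar a|\le Q^{s_0-12h+4}$, $|x|\le Q$, $\bar a\le Q^{s_0+12h+4}$ and $|x-\bar x|\le Q^{-24h}$. Also, $z$ is within 1 of $y'-y-a(x'-x)$. It follows that $|z-\bar z|\le\sigma Q^{-h}$. Define the real functions

$$W(z)=\frac1{4\sigma}\max\Big\{0,\,1-\frac{|z|}{4\sigma}\Big\},\qquad R(z)=\sum_{\xi\in\Xi}e(\xi z).$$

*Lemma 5.4:* Let $i\to j$, and let $S,S'$ be sets of beams with indices $i$ and $j$. The number of hits from $S$ to $S'$ is at least

$$\sum_{f\in S,\,f'\in S'}W(\bar z(f,f'))\,R(z(f,f'))\ -\ T^{-h/40}\Delta\Lambda .$$

*Proof:* Let $\mathcal F(\xi)=\sum_{f,f'}e(\xi z(f,f'))$. The number of hits is $\int_0^1\mathcal F$. With $\widehat W(\xi)=\sum_{z\in\mathbb Z}W(z)e(-\xi z)$, we also have

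$$\sum_{f,f'}W(z)R(z)=\int_0^1\mathcal F\,\mathcal M,\qquad \mathcal M(\xi)=\sum_{\xi'\in\Xi}\widehat W(\xi-\xi').$$

For each choice of free digits, take the Fourier transform in $y$ of the indicators of $S$ and $S'$. Up to factors of modulus one, $\mathcal F(\xi)$ is the bilinear form of the matrix above on these two vectors of transforms. By Cauchy–Schwarz and Parseval, the two integrals differ by at most

$$\Delta\Lambda\,\sup_\xi\ \eta(\xi)\,|1-\mathcal M(\xi)| .$$

The Fejér kernel satisfies $0\le\widehat W(\xi)\le\min\{1,(8\sigma\|\xi\|)^{-2}\}$ and $|1-\widehat W(\xi)|\le8\pi\sigma\|\xi\|$. Members of $\Xi$ are at least $T^{-2}$ apart. Hence $|1-\mathcal M|\le Q^{-h}$ within distance $Q^{-s_0-1}$ of $\Xi$. Elsewhere, $\eta\,|1-\mathcal M|\le T^{2-h/32}$ by Lemma 5.3.

Replacing $W(z)$ by $W(\bar z)$ changes a term by at most $T^2Q^{-h}/(16\sigma)$, and only if $|z|\le5\sigma$. At most $11\sigma\Delta\Lambda$ terms are affected. The errors together are below $T^{-h/40}\Delta\Lambda$. ∎

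### C. Congruences

The factor $R$ can be negative, because a set may avoid hits through a congruence. We handle this by splitting sets into well-spread pieces, in the manner of the density-restoring partitions of [20].

Call $f,f'$ *equivalent modulo $d$* if all their corresponding digits agree modulo $d$ and $d^2$ divides $z(f,f')$. This is an equivalence relation, by the identity

$$z(f_0,f')-z(f_0,f)-z(f,f')=B(A-A^0,X'-X), \tag{7}$$

in which $A^0$ belongs to $f_0$. The identity also shows that each choice of digit residues gives at most $d^2$ classes. Likewise, within one class modulo $d$, each choice of digit residues modulo $dw$ gives at most $w^2$ classes modulo $dw$.

The free digits that are not top digits are *inner*. Let $n_0$ be their number, and let $n_1$ be the number of other digits. Then $n_1+3\le30h$ and $n_0+n_1+3\le14r$. A *box* consists of the $Q^{n_0}$ beams with a given index, given top digits and a given $y$.

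A nonempty subset $C$ of a box is a *$d$-piece* if it lies in one class modulo $d$ and, for all $2\le w\le T$, each class modulo $dw$ contains at most $w^{r/4-n_0}|C|$ of its beams.

*Lemma 5.5:* Every subset of a box can be partitioned into pieces with moduli $d\le d_0$ and a remainder of fewer than $\delta Q^{n_0}$ beams.

*Proof:* Suppose the remaining set $S$ has at least $\delta Q^{n_0}$ beams. Choose $d\le T^2$ and a class $Z$ modulo $d$ that maximize $d^{\,n_0-r/4}|S\cap Z|$. Since $|S\cap Z|\le\lceil Q/d\rceil^{n_0}\le2(Q/d)^{n_0}$, comparison with $d=1$ gives $\delta\le2d^{-r/4}$. So $d\le d_0$. Maximality now shows that $S\cap Z$ is a $d$-piece. Remove it and repeat. ∎

*Lemma 5.6:* Let $C,C'$ be $d$-pieces in the same class modulo $d\le d_0$, possibly in different boxes. The average of $R(z(f,f'))$ over $C\times C'$ is at least $1/2$.

*Proof:* The $d^2$ fractions $\xi$ with $d^2\xi\in\mathbb Z$ belong to $\Xi$ by (6), and each contributes 1. For any other $\xi\in\Xi$, let $w\in[2,T]$ be the denominator of $d^2\xi$. At most $d^2w$ fractions share a value of $w$.

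Write $A=A^0+d\tilde A$ on $C$ and $X'=X^0+d\tilde X$ on $C'$, where $A^0,X^0$ are fixed and $\tilde A,\tilde X$ are supported on the inner digits. Up to a function of $f$ and a function of $f'$, the value $z(f,f')$ equals

$$-d^2\sum_{l=m+1}^{m+r}\tilde A_lV_l,\qquad V_l=\sum_{q\le p_l}\tilde X_qQ^{p_l-q}.$$

The map $\tilde X\mapsto V$ is onto $\mathbb Z_w^r$, since it is triangular with unit diagonal in the inner digits $\tilde X_{p_l}$. So each value of $\tilde A$ modulo $w$, and each value of $V$ modulo $w$, corresponds to at most $w^{n_0-r}\cdot w^2$ classes modulo $dw$. Each such value thus has probability at most $w^{2-3r/4}$.

The Fourier matrix of $\mathbb Z_w^r$ has norm $w^{r/2}$. The average of $e(\xi z)$ therefore has modulus at most $w^{r/2}\cdot w^{2-3r/4}$. Altogether, the average of $R$ is at least $d^2\big(1-\sum_{w\ge2}w^{3-r/4}\big)\ge1/2$. ∎

### D. Large sets contain many hits

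*Theorem 5.7:* If $(I,\to)$ is $(\delta,E)$-dense with $E\ge1$, then the digraph of hits on $F$ is $(\delta^{1-\varepsilon},\ \delta^{120}E\Delta\Lambda)$-dense.

*Proof:* Let $S\subseteq F$ have at least $\delta^{1-\varepsilon}|F|$ beams. Apply Lemma 5.5 in every box and discard the remainders, at most $\delta|F|$ beams. The *type* of a $d$-piece is $d$ together with its class modulo $d$. There are at most $d^{\,n_0+n_1+2}$ types with modulus $d$, and at most $d_0^{14r}\le\delta^{-57}$ in all. Let $S_i^t$ be the union of the pieces of index $i$ and type $t$.

The *cell* of a beam is $(\bar a,\bar x,\bar y)$, where $\bar y=\lfloor y/\sigma\rfloor$. Each index has $b=\sigma Q^{n_0}$ beams per cell. The *point* of the cell is $(\bar x,\bar y)$, and its *line* is $(\bar a,\ \bar y-\lfloor\bar a\bar x/\sigma\rfloor)$. Suppose that $\bar a$ and $\bar x$ take $n_a$ and $n_x$ values. Then there are $n_xY/\sigma$ points and at most $2n_aY/\sigma$ lines, and $\Delta=n_an_xb/\sigma$.

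Let $\tau=\delta^{58}$. For a cell $\omega$, say that $i$ is *present* at $(\omega,t)$ if $S_i^t$ has at least $\tau bn_a$ beams with the point of $\omega$ and at least $\tau bn_x$ beams with the line of $\omega$. At most $3\tau\Lambda$ beams of $S_i^t$ lie in cells where $i$ is not present. Over all indices and types, these are at most $3\delta|F|$ beams.

Call $(\omega,t)$ *rich* if at least $\delta|I|$ indices are present. If $t$ has modulus $d$, then $S_i^t$ has at most $2bd^{-n_0}$ beams per cell. By (6), the indices present at pairs that are not rich account for at most

$$2\delta|F|\sum_{d\le d_0}d^{\,n_1+2}\le2\delta^{1-\varepsilon/2}|F|$$

beams. At least $\delta|F|$ beams are left for the rich pairs. Each pair accounts for at most $b|I|$ beams, so there are at least $\delta\Lambda/b$ rich pairs.

Now sum the bound of Lemma 5.4 for $S_i^t,S_j^t$ over all types $t$ and all arcs $i\to j$. On a product of two pieces, $\bar z$ is constant. By Lemma 5.6, the main term is therefore at least $\frac12\sum W(\bar z)$, where the sum runs over all pairs of beams involved.

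The indices present at a rich pair $(\omega,t)$ span at least $E$ arcs. For such an arc $i\to j$, combine any $f\in S_i^t$ that has the line of $\omega$ with any $f'\in S_j^t$ that has the point of $\omega$. Then

$$\bar y'-\bar y=\lfloor\bar a\bar x'/\sigma\rfloor-\lfloor\bar a\bar x/\sigma\rfloor ,$$

so $|\bar z|<2\sigma$ and $W(\bar z)\ge1/(8\sigma)$. The pair $f,f'$ determines $\omega=(\bar a,\bar x',\bar y')$, so no pair is counted twice. The main term is thus at least

$$\frac12\cdot\frac{\delta\Lambda}b\cdot E\cdot\frac{\tau^2b^2n_an_x}{8\sigma}=\frac{\delta^{117}}{16}E\Delta\Lambda .$$

By (5), the error terms total at most $\delta^{-57}|I|^2T^{-h/40}\Delta\Lambda\le\delta^{123}\Delta\Lambda$. ∎

## VI. Non-Approximability with Narrow Beams

Apply Section V with a constant $\varepsilon$ so small that $\delta'=\delta^{1-\varepsilon}$ still satisfies $\delta'\chi\le m^{-\Omega(m)}$. Keep each beam independently with probability $p=1/(D\Delta)$, and let $n$ be the number kept. Its mean $\bar n=p|F|$ is at least $Y$, and $Y\ge\delta^{-180}$ by (5). With probability $1-o(1)$ we have $n\ge\bar n/2$, and so $n=m^{\Theta(m)}$ and $Y\le2n$.

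*Lemma 6.1:* With probability $1-o(1)$, the digraph of hits on the kept beams is $O(\chi\log n)$-colorable if $\Phi$ is satisfiable, and has independence number $O(\delta'n)$ otherwise.

*Proof:* If $\Phi$ is satisfiable, split the beams into $\chi$ parts according to their indices. A beam hits at most $D\Delta=1/p$ others in its part, and the probability that at least $j$ of these are kept is at most $1/j!$. With high probability, all out-degrees within parts are thus $O(\log|F|)=O(\log n)$.

Otherwise, we use the method of Kleitman and Winston [21]. By Theorems 4.4 and 5.7, every set of at least $\delta'|F|$ beams spans at least $\delta^{-5}|F|/p$ hits. It therefore contains a beam with at least $\delta^{-4}/p$ neighbors in the set.

Given an independent set $S$, start with $U=F$. While $|U|\ge\delta'|F|$, remove a beam of maximum degree in $U$, breaking ties by a fixed order. If this beam is in $S$, record it and remove its neighbors too. The recorded set $Z\subseteq S$ has at most $\delta^4\bar n$ elements. It determines the final $U$, is disjoint from it, and satisfies $S\subseteq Z\cup U$.

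By a Chernoff bound, the probability that some such $Z$ is kept together with at least $6\delta'\bar n$ beams of its $U$ is at most

$$\sum_{j\le\delta^4\bar n}\frac{\bar n^j}{j!}\,2^{-6\delta'\bar n}\le(3\delta^{-4})^{\delta^4\bar n}\,2^{-6\delta'\bar n}=o(1).$$

Outside this event, every kept independent set has at most $7\delta'\bar n$ beams. ∎

*Theorem 6.2:* There is an absolute constant $c>0$ such that the following holds in the model of Section III, for all fixed $\alpha,\beta>0$ and every family of $(\varphi,\theta)$-patterns. Unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(2^{(\log n)^{O(1)}})$, neither Single-Shot Scheduling nor Scheduling has a polynomial-time $n^c$-approximation, with uniform power or with power control. This holds for links of length $1+o(1)$ with coordinates of $O(\log n)$ bits, $\theta=\lceil4\beta\rceil n$ and $\varphi\ge n^{-O(1)}$.

*Proof:* Let $\rho=Y^{-2}$. For each kept beam $(a,x,y)$, create a link with receiver $(\rho x,\ \rho^2y)$ and sender $(\rho x-1,\ \rho^2y-\rho a)$. The vectors from the sender of $f$ to the receivers of $f$ and $f'$ are

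$$(1,\ \rho a)\qquad\text{and}\qquad\big(1+\rho(x'-x),\ \ \rho a+\rho^2(y'-y)\big).$$

Both are $(1,0)+o(1)$, so all sender-receiver distances are $1+o(1)$. Their determinant is $\rho^2(y'-y-a(x'-x))$, so the angle between them is $(1+o(1))\rho^2$ times the offset.

Set $\varphi=3k\rho^2/Q^2$. By Lemma 5.2, the angle is at most $\varphi$ if $f$ hits $f'$. Otherwise it is at least $\varphi Q/(9k)$, which exceeds $\varphi\log_2\theta$ because $Q\ge m^8$, $k=O(m)$ and $\log\theta=O(m\log m)$. The antenna gain is thus at least $1/2$ for a hit, and $1/\theta$ otherwise. The bounds on $\varphi$ and on the coordinates follow from $Y\le2n$.

An independent set is feasible under uniform power. The signal is $(1-o(1))P$, while noise and interference total at most $N+(1+o(1))nP/\theta\le(3/4+o(1))P/\beta$.

Conversely, let $S$ be feasible under any powers. Every gain is at least $1/\theta$, so the powers of two links in $S$ differ by a factor of at most $2\theta/\beta$. Split $S$ into $O(\log n)$ groups in which the powers differ by a factor of at most 2. Within a group, each link is hit by at most $5/\beta$ others. So $S$ is a union of $O(\log n)$ independent sets.

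By Lemma 6.1, the following holds with probability $1-o(1)$:

- If $\Phi$ is satisfiable, there is a schedule with $O(\chi\log n)$ slots, and hence a feasible set of size $\Omega(n/(\chi\log n))$.
- Otherwise, feasible sets have size $O(\delta'n\log n)$, and every schedule has $\Omega(1/(\delta'\log n))$ slots.

For both problems the gap is $\Omega(1/(\delta'\chi\log^2n))=m^{\Omega(m)}$. Since $n=m^{O(m)}$, this exceeds $n^c$ for an absolute constant $c>0$. The reduction runs in time $m^{O(m)}=2^{(\log|\Phi|)^{O(1)}}$, so an $n^c$-approximation would decide 3SAT in randomized quasi-polynomial time. ∎

Since $\theta/\varphi=n^{O(1)}$ in these instances, we obtain the counterpart of Observation 3.2.

*Corollary 6.3:* In the same model and under the same assumption, there is a constant $c'>0$ such that no polynomial-time algorithm approximates either problem within $(\theta/\varphi)^{c'}(\log n)^{O(1)}$ on all inputs.

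## VII. Conclusions

Unless NP has randomized quasi-polynomial algorithms, narrow transmit beams with isotropic receivers force a polynomial dependence on the gain ratio. The robustness theorem of [1] therefore has the right form even for this restricted deviation from geometric path loss.

Our exponent $c$ is small, and we have not tried to optimize it. The true exponent remains open, as does hardness under $\mathrm P\ne\mathrm{NP}$ alone. The proof needs beams that narrow as $n$ grows. It does not cover one fixed antenna, or equally narrow beams at both ends of each link.
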